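\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{^{\sf T}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\m}[1]{\mathrm{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp Last-Iterate Rates of DISA for\\ Distributed Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dual Inexact Splitting Algorithm (DISA) of Guo, Shi, Yang and Cao solves distributed convex composite problems with step-sizes that are independent of the network and of the linear mappings. Its known sublinear rates concern the best or the averaged iterate, and its faster rate needs metric subregularity of the whole KKT mapping. We determine the worst-case rate of the last iterate, over the full step-size range of DISA and with uncoordinated dual step-sizes. Under convexity alone, the KKT residual after $K$ iterations is $o(K^{-1/2})$. If the primal distance to the solution set is at most $\kappa$ times the $\theta$-th power of the residual, then the residual is at most a constant times
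$$(\kappa K^{-1/2})^{1/(1-\theta)}+\min\{\delta K^{-1/2},DK^{-3/4}\}+DK^{-1},$$
where $\delta$ is the diameter of the solution set and $D$ bounds the initial distance to a saddle point. No regularity of the dual problem is assumed, and each of the three terms is attained. In particular, if the sum of the smooth terms is strongly convex, the residual, the consensus violation and the objective error of the last iterate are $o(1/K)$ for arbitrary nonsmooth terms. The bound extends to approximate proximal mappings.
\end{abstract}

\section{Introduction}
We study a network of $m$ agents that cooperate to solve the convex composite optimization problem
\begin{equation}\label{Problem}
J^*=\min_{\m{x}\in\mathbb R^n}J(\m{x}),\qquad J(\m{x})=\sum_{i=1}^m\big(f_i(\m{x})+g_i(U_i\m{x})\big).
\end{equation}
Agent $i$ holds a convex $L_i$-smooth function $f_i$, a proper closed convex function $g_i$, and a matrix $U_i\in\mathbb R^{p\times n}$. Two families of instances motivate our results.

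\begin{example}\label{Ex1}
Regularized learning: $f_i$ is a smooth loss plus a ridge term, and $g_i$ is a private norm penalty or conic constraint. Then $\sum_if_i$ is strongly convex, but the dual problem may be badly degenerate.
\end{example}
\begin{example}\label{Ex2}
Robust regression and facility location: $f_i=0$ and $g_i=\|\cdot-b_i\|$. No local term is strongly convex, yet $J$ may grow at a known order away from its minimizers.
\end{example}

Guo, Shi, Yang and Cao \cite{DISA} proposed DISA for \eqref{Problem} and proved its convergence for $0<\tau_i<2/L_i$ and $0<\tau_i\beta<1$, where $\beta$ is a common dual step-size. They showed that the smallest KKT residual among the first $K$ iterates is $o(K^{-1/2})$. (Residuals are not squared in this paper.) For $\tau_i<1/L_i$, they obtained $O(1/K)$ objective error and consensus violation for the averaged iterate. Their only rate for the last iterate is a linear one under metric subregularity, a condition that can fail even when every $f_i$ is strongly convex. They left uncoordinated dual step-sizes as an open question.

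After a change of metric, DISA is an instance of PDFP \cite{PDFP}, and its one-prox variant V-DISA is an instance of AFBA/PDDY \cite{AFBA,PDDY}. Dai and Yan \cite{DaiYan} recently obtained ergodic $O(1/K)$ rates up to the primal step-size $2/L$ for several related methods. For splitting methods given by averaged operators, the last iterate has rate $o(K^{-1/2})$, which cannot be improved in general \cite{DY1,Davis}. That theory does not apply directly to PDFP, whose iteration map need not be nonexpansive.

Faster last-iterate rates have been obtained in three ways.
\begin{enumerate}
\item H\"older regularity in \emph{all} variables, with exponent $\theta$, gives the residual rate $K^{-1/(2-2\theta)}$ for averaged iterations; see \cite{BLT}.
\item With a strongly convex term, Davis and Yin \cite[Theorem 6.2]{DY2} proved $o(1/K)$ for ADMM, provided that the step-size is small enough.
\item Varying step-sizes, momentum or anchoring give faster algorithms \cite{TZ,Zhu,NNT}. These change the iteration, whereas our subject is the constant-step method.
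\end{enumerate}

We analyze DISA under the local conditions
\begin{equation}\label{Step}
0<\tau_i<2/L_i,\qquad 0<\tau_i\beta_i<1,\qquad i=1,\dots,m.
\end{equation}
Theorem \ref{T1} proves convergence and transfers the rate of \cite{DISA} from the best iterate to the last one. Our main result, Theorem \ref{T2}, shows that the dual half of a regularity assumption can be dropped at the price of two additive terms, and Theorem \ref{T3} shows that this price is exact. Under a purely primal error bound of exponent $\theta\in(0,1)$, the worst-case rate is $K^{-\alpha}$ with
$$\alpha=\min\Big\{\frac1{2-2\theta},\frac34\Big\}\ \text{ in general},\qquad
\alpha=\min\Big\{\frac1{2-2\theta},1\Big\}\ \text{ if the solution is unique}.$$
To our knowledge, these rates are also new for PDFP, AFBA/PDDY and Douglas--Rachford splitting, which our upper bounds cover.

The main new tool is Lemma \ref{L2}, which bounds the residual by the motion of the primal variable alone over windows of about $\sqrt K$ iterations. Several other ingredients are borrowed. The one-step inequalities refine those of \cite{DISA,PDFP}. Seeking a monotone residual for a map that is not nonexpansive follows the extragradient analysis in \cite{COZ}. Using iterates as comparison points follows \cite{SZ}, and attaching dual step-sizes to edges follows \cite{TriPD}.

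Section \ref{S2} presents the algorithm, Section \ref{S3} gives the upper and lower bounds, Section \ref{S4} treats approximate proximal mappings, and Section \ref{S5} concludes. The longer proofs are in the appendices.

\emph{Notations:} For $\m{A}\succ0$, we write $\|\m{x}\|_{\m{A}}^2=\langle\m{x},\m{A}\m{x}\rangle$, denote the induced distance by $\dist_{\m{A}}$, and set $\prox_G^{\m{A}}(\m{v})=\arg\min_{\m{x}}\{G(\m{x})+\frac12\|\m{x}-\m{v}\|_{\m{A}}^2\}$. The matrix is omitted when $\m{A}=I$. The conjugate of a function $h$ is $h^*$.

\section{DISA with Uncoordinated Step-Sizes}\label{S2}
\subsection{Problem Statement}
The network is undirected and connected. Its mixing matrix $W$ is symmetric and doubly stochastic, and for $i\ne j$ we have $W_{ij}>0$ exactly when $i$ and $j$ are neighbors. Agent $i$ keeps $\m{x}_{1,i}\in\mathbb R^n$ and $\m{x}_{2,i}\in\mathbb R^p$. Stack these vectors as $\M{x}=(\m{x}_1,\m{x}_2)$, let $\M{U}=\m{diag}\{U_1,\dots,U_m\}$, and define
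$$(\M{V}\m{x}_1)_i=\sum_j\frac{\beta_i\beta_j}{\beta_i+\beta_j}W_{ij}(\m{x}_{1,i}-\m{x}_{1,j}),\qquad
\M{B}=\begin{pmatrix}\sqrt{\M{V}}&0\\ \M{U}&-I\end{pmatrix}.$$
The kernel of the weighted Laplacian $\M{V}$ is the consensus subspace. With $F(\M{x})=\sum_if_i(\m{x}_{1,i})$, $G(\M{x})=\sum_ig_i(\m{x}_{2,i})$ and $\Phi=F+G$, problem \eqref{Problem} therefore becomes $\min\{\Phi(\M{x}):\M{B}\M{x}=0\}$. At $\M{w}=(\M{x},\M{y})$, its Lagrangian and KKT mapping are
$$\mathcal L(\M{w})=\Phi(\M{x})+\langle\M{y},\M{B}\M{x}\rangle,\qquad
\mathcal T(\M{w})=\big(\partial G(\M{x})+\nabla F(\M{x})+\M{B}\tr\M{y},\ -\M{B}\M{x}\big).$$
The saddle points form a product $\mathcal M^*=\mathcal T^{-1}(0)=\mathcal X^*\times\mathcal Y^*$. We use the standing assumption of \cite{DISA}.

\begin{ass}\label{A1}
Each $f_i$ is convex and $L_i$-smooth, each $g_i$ is proper, closed and convex, and $\mathcal M^*\neq\emptyset$.
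\end{ass}

\subsection{Algorithm Development}
Agent $i$ chooses $\tau_i,\beta_i$ satisfying \eqref{Step} and a symmetric matrix
\begin{equation}\label{Scond}
S_i\succeq\tau_iI+\frac{\tau_i}{1-\tau_i\beta_i}U_iU_i\tr.
\end{equation}
Let $\Gamma$ be the diagonal matrix that multiplies $\m{x}_{1,i}$ and $\m{x}_{2,i}$ by $\tau_i$, and let $\M{Q}=\m{diag}\{I_{mn},S_1,\dots,S_m\}$. For $k\ge1$, DISA computes
\begin{equation}\label{DISA}
\begin{aligned}
\bar{\M{x}}^k&=\prox_G^{\Gamma^{-1}}\big(\M{x}^{k-1}-\Gamma\nabla F(\M{x}^{k-1})-\Gamma\M{B}\tr\M{y}^{k-1}\big),\\
\M{y}^k&=\M{y}^{k-1}+\M{Q}^{-1}\M{B}\bar{\M{x}}^k,\\
\M{x}^k&=\prox_G^{\Gamma^{-1}}\big(\M{x}^{k-1}-\Gamma\nabla F(\M{x}^{k-1})-\Gamma\M{B}\tr\M{y}^{k}\big).
\end{aligned}
\end{equation}
Write $\M{y}=(\m{y}_1,\m{y}_2)$. In an implementation, $\M{y}^0=0$ and agent $i$ stores $(\sqrt{\M{V}}\m{y}_1)_i$, to which it adds $(\M{V}\bar{\m{x}}_1^k)_i$ at iteration $k$. Each iteration thus takes one round of communication. The only parameters that an agent needs from others are the numbers $\beta_j$ of its neighbors. Our analysis allows any starting point.

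The algorithm of \cite{DISA} is the case $\beta_i=\beta$, after rescaling $\m{y}_1$. Its matrices
$$S_i=2\tau_iI+\Big(\tau_i+\frac{\tau_i^2\beta}{1-\beta\max_j\tau_j}\Big)U_iU_i\tr$$
satisfy \eqref{Scond}. The dual step-sizes enter the upper bounds only through the next fact.

\begin{prop}\label{P1}
Under \eqref{Step} and \eqref{Scond}, $\|\M{B}\M{x}\|_{\M{Q}^{-1}}\le\|\M{x}\|_{\Gamma^{-1}}$ for all $\M{x}$.
\end{prop}
\begin{IEEEproof}
The Cauchy--Schwarz inequality gives $\frac{\beta_i\beta_j}{\beta_i+\beta_j}\|\m{x}_{1,i}-\m{x}_{1,j}\|^2\le\beta_i\|\m{x}_{1,i}\|^2+\beta_j\|\m{x}_{1,j}\|^2$. Summing over the edges with weights $W_{ij}$ yields $\|\sqrt{\M{V}}\m{x}_1\|^2\le\sum_i\beta_i\|\m{x}_{1,i}\|^2$. By \eqref{Scond}, the matrix $S_i^{-1/2}\big[(\tau_i^{-1}-\beta_i)^{-1/2}U_i,\ -\tau_i^{1/2}I\big]$ has norm at most one. Hence
$$\|U_i\m{x}_{1,i}-\m{x}_{2,i}\|_{S_i^{-1}}^2\le(\tau_i^{-1}-\beta_i)\|\m{x}_{1,i}\|^2+\tau_i^{-1}\|\m{x}_{2,i}\|^2 .$$
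Adding these bounds proves the claim.
\end{IEEEproof}

\subsection{Discussion}
Table \ref{Tab} compares the residual rates in the absence of metric subregularity. In the last two rows, the $g_i$ are real-valued and $q>1$. The algorithm does not use the strong convexity modulus or the order of growth.

\begin{table}[!h]
\renewcommand\arraystretch{1.4}
\centering
\caption{KKT Residual of DISA after $K$ Iterations}\label{Tab}
\begin{tabular}{lcc}
\hline
Additional hypothesis&\cite{DISA}, best iterate&This paper, last iterate\\
\hline
None&$o(K^{-1/2})$&$o(K^{-1/2})$\\
$\sum_if_i$ strongly convex&$o(K^{-1/2})$&$o(K^{-1})$\\
$J$ has growth of order $q$&$o(K^{-1/2})$&$O(K^{-\min\{q/(2q-2),\,3/4\}})$\\
Growth of order $q$, unique solution&$o(K^{-1/2})$&$O(K^{-\min\{q/(2q-2),\,1\}})$\\
\hline
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{S3}
From now on, Assumption \ref{A1}, \eqref{Step} and \eqref{Scond} are in force. Put $\M{H}=\m{diag}\{\Gamma^{-1},\M{Q}\}$, $\M{w}^k=(\M{x}^k,\M{y}^k)$, $\M{v}^k=(\bar{\M{x}}^k,\M{y}^k)$, and
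$$\gamma=1-\tfrac12\max_i\tau_iL_i,\qquad r_k=\|\M{v}^k-\M{w}^{k-1}\|_{\M{H}},\qquad \mathcal R(\M{w})=\dist_{\M{H}^{-1}}(0,\mathcal T(\M{w})).$$
Fix $\M{w}^*\in\mathcal M^*$ and $D>0$ with $\|\M{w}^0-\M{w}^*\|_{\M{H}}\le D$. Let $\delta\in[0,\infty]$ be the diameter of $\mathcal X^*$ in the $\Gamma^{-1}$-norm.

\subsection{Global Convergence}
The successive differences are monotone up to an absolute constant.

\begin{lem}\label{L1}
The sequence $\{\M{w}^k\}$ is Fej\'er monotone with respect to $\mathcal M^*$ in the $\M{H}$-norm. Moreover, $\sum_{k\ge1}r_k^2\le7D^2/\gamma$, and $r_K\le3r_k$ whenever $1\le k\le K$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{AppL1}.\end{IEEEproof}

\begin{thm}\label{T1}
The sequence $\{\M{w}^k\}$ generated by \eqref{DISA} converges to a point of $\mathcal M^*$. We have $r_K\le8D/\sqrt{\gamma K}$ and $r_K=o(K^{-1/2})$. For every $K\geq1$,
\begin{equation}\label{Measures}
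\mathcal R(\M{v}^K)\le\sqrt3\,r_K,\qquad \|\M{B}\bar{\M{x}}^K\|_{\M{Q}^{-1}}\le r_K,\qquad |\Phi(\bar{\M{x}}^K)-J^*|\le(4D+\|\M{y}^*\|_{\M{Q}})\,r_K.
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix \ref{AppT1}.\end{IEEEproof}

Every rate for $r_K$ is therefore also a rate for the KKT residual, the consensus violation and the objective error.

\subsection{Sublinear Convergence Rate}
Metric subregularity bounds the distance of $(\M{x},\M{y})$ to $\mathcal M^*$ by the residual. We ask for a bound on $\M{x}$ only.

\begin{defn}
The primal error bound holds with $\kappa\ge0$ and $\theta\in[0,1]$ if
\begin{equation}\label{EB}
\dist_{\Gamma^{-1}}(\M{x},\mathcal X^*)\le\kappa\,\mathcal R(\M{w})^\theta
\end{equation}
for all $\M{w}=(\M{x},\M{y})$ with $\|\M{w}-\M{w}^*\|_{\M{H}}\le2D$ and $\mathcal T(\M{w})\ne\emptyset$.
\end{defn}

Every problem satisfies \eqref{EB} with $\theta=0$ and $\kappa=2D$. The difficulty in using \eqref{EB} is that it says nothing about $\dist(\M{y},\mathcal Y^*)$, which is part of the usual Lyapunov function. The following lemma gets around this. It shows that the residual can stay well above $D/K$ only while the primal variable keeps moving.

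\begin{lem}\label{L2}
For $K\ge5$, let $N=\lfloor K/5\rfloor$, $T=\lceil\sqrt N\rceil$, and
$$\Omega=\max_{1\le i\le T+1}\ \sum_{t=N+1}^{K-i}\|\M{x}^{t+i}-\M{x}^t\|_{\Gamma^{-1}}^2,\qquad P=\sum_{k=N+1}^Kr_k^2.$$
Then $K^2r_K^2\le C(\Omega+D^2+TP)$, where $C$ depends only on $\gamma$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{AppL2}.\end{IEEEproof}

\begin{thm}\label{T2}
Suppose that \eqref{EB} holds with $\theta\in[0,1)$. There is a constant $C$, depending only on $\gamma$ and $\theta$, such that for all $K\ge1$,
\begin{equation}\label{Main}
r_K\le C\,\Theta_K,\qquad \Theta_K:=\Big(\frac{\kappa}{\sqrt K}\Big)^{\frac1{1-\theta}}+\min\Big\{\frac{\delta}{\sqrt K},\frac{D}{K^{3/4}}\Big\}+\frac DK.
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix \ref{AppT2}.\end{IEEEproof}

The constant $C$ does not depend on the network, the dimensions or the matrices $U_i$. These do affect the norms and the quantities $\kappa,\delta,D$.

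We next verify \eqref{EB} in the settings of Examples \ref{Ex1} and \ref{Ex2}. We say that $J$ has \emph{growth of order $q$} if on each bounded set $J(\m{x})-J^*\ge c\dist(\m{x},\arg\min J)^q$ for some $c>0$.

\begin{prop}\label{P2}
\begin{enumerate}
\item If $\sum_if_i$ is strongly convex, then \eqref{EB} holds with $\theta=1/2$ and $\kappa=c\sqrt D$, where $c$ does not depend on $D$, $\M{w}^*$ or the $g_i$.
\item If all $g_i$ are real-valued and $J$ has growth of order $q\ge1$, then \eqref{EB} holds with $\theta=1/q$. The constant $\kappa$ depends on the functions only through a bound on $\|\M{w}^*\|_{\M{H}}$ and their Lipschitz and growth constants on bounded sets.
\end{enumerate}
\end{prop}

\begin{cor}\label{C1}
\begin{enumerate}
\item If $\sum_if_i$ is strongly convex, then $r_K=o(1/K)$ and $\|\bar{\M{x}}^K-\M{x}^*\|^2=o(1/K)$.
\item If all $g_i$ are real-valued and $J$ has growth of order $q>1$, then $r_K$ and $\max_iJ(\bar{\m{x}}_{1,i}^K)-J^*$ are $O(K^{-\min\{q/(2q-2),\,3/4\}})$. If the solution is unique, $3/4$ can be replaced by $1$.
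\end{enumerate}
\end{cor}
\begin{IEEEproof}[Proofs]See Appendix \ref{AppP2}.\end{IEEEproof}

\begin{rmk}
These cases are not covered by \cite[Theorem 4]{DISA}. Take two agents with $f_i(x)=x^2/2$, $g_i(x)=\frac23|x|^{3/2}$ and $U_i=1$. For small $t>0$, a point with $\m{x}_1=0$, $\m{x}_2=(t^2,-t^2)$ and $\m{y}_2=-\sqrt{\M{V}}\m{y}_1=(t,-t)$ has residual $O(t^2)$, while its distance to $\mathcal M^*$ is of order $t$. So metric subregularity fails.
\end{rmk}

\subsection{Lower Bounds}
Each term of \eqref{Main} is attained on every network, by the original algorithm of \cite{DISA}. We bound $\|\M{B}\bar{\M{x}}^K\|_{\M{Q}^{-1}}$ from below; this quantity is at most $\min\{r_K,\mathcal R(\M{v}^K)\}$.

\begin{thm}\label{T3}
Fix a network, $q>1$, $\tau_i=1$, $\beta_i=\beta\in(0,1)$, $U_i=(1,0,0)\tr$ and $S_i=2I+U_iU_i\tr/(1-\beta)$. There are constants $c,\kappa,K_0>0$ such that, for every $K\ge K_0$, the following instances exist. Each has $f_i=0$, $3$-Lipschitz $g_i$, $\M{y}^0=0$, $D=2\sqrt m$, and growth constants independent of $K$.
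\begin{enumerate}
\item An instance with a unique solution and growth of order $q$, which satisfies \eqref{EB} with $\theta=1/q$ and
$$\|\M{B}\bar{\M{x}}^K\|_{\M{Q}^{-1}}\ge c\,K^{-1/(2-2\theta)}.$$
\item For each $\delta_0\ge0$, an instance with $\delta\le\delta_0$ and growth of order $1$, which satisfies \eqref{EB} for all $\theta\in[0,1]$ and
$$\|\M{B}\bar{\M{x}}^K\|_{\M{Q}^{-1}}\ge c\big(\min\{\delta_0K^{-1/2},K^{-3/4}\}+K^{-1}\big).$$
\end{enumerate}
For $\delta_0=0$, the second assertion also holds with $f_i(x)=x^2/2$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{AppT3}.\end{IEEEproof}

These are worst-case statements: the instance depends on $K$, while the constants that define its class do not. They are therefore consistent with the $o(1/K)$ rate for a fixed problem in Corollary \ref{C1}.

\section{DISA with Approximate Proximal Mapping}\label{S4}
The variant V-DISA of \cite{DISA} evaluates one proximal mapping per iteration, with an error $\M{d}^k$:
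\begin{equation}\label{VDISA}
\begin{aligned}
\bar{\M{x}}^k&=\prox_G^{\Gamma^{-1}}\big(\M{x}^{k-1}-\Gamma\nabla F(\M{x}^{k-1})-\Gamma\M{B}\tr\M{y}^{k-1}+\Gamma\M{d}^k\big),\\
\M{y}^k&=\M{y}^{k-1}+\M{Q}^{-1}\M{B}\bar{\M{x}}^k,\qquad
\M{x}^k=\bar{\M{x}}^k-\Gamma\M{B}\tr(\M{y}^k-\M{y}^{k-1}).
\end{aligned}
\end{equation}
Define $\M{w}^k,\M{v}^k,r_k$ as before, and let $\varepsilon_k=\|\M{d}^k\|_\Gamma$.

\begin{thm}\label{T4}
Suppose that $\|\M{w}^0-\M{w}^*\|_{\M{H}}+3\sum_k\varepsilon_k\le D$ and that \eqref{EB} holds with $\theta\in[0,1)$. Then the iterates of \eqref{VDISA} satisfy
$$r_K+\mathcal R(\M{v}^K)\le C\Big(\Theta_K+\sum_{K/2<k\le K}\varepsilon_k\Big),$$
where $C$ depends only on $\gamma$ and $\theta$. In particular, errors $\varepsilon_k=O(k^{-2})$ preserve the order of \eqref{Main}.
\end{thm}
\begin{IEEEproof}See Appendix \ref{AppT4}.\end{IEEEproof}

\begin{rmk}\label{RGen}
The appendices prove Lemmas \ref{L1} and \ref{L2} and Theorem \ref{T2} for PDFP and AFBA/PDDY applied to a general problem $\min_xF(x)+G(x)+h(Bx)$. For $F=0$ and $B=I$, the latter method is Douglas--Rachford splitting with governing sequence $x^k+y^k$, whose increments have norm at most $r_k$. If $G$ is $\mu$-strongly convex, monotonicity gives \eqref{EB} with $\theta=1/2$ and $\kappa^2=2D/\mu$. The proof of Corollary \ref{C1} then shows that these increments are $o(1/K)$ for every step-size.
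\end{rmk}

\section{Conclusion}\label{S5}
DISA converges with locally chosen primal and dual step-sizes, and its last iterate obeys the bound \eqref{Main}, whose order in $K$ is optimal in the worst case. Primal conditioning alone can raise the exponent from $1/2$ to $3/4$, or to $1$ when the solution is unique, and no further. We do not know whether the intermediate exponents are attained by a single finite-dimensional instance for infinitely many $K$.

\appendices
\section{Proof of Lemma \ref{L1}}\label{AppL1}
\emph{Normalization.} Substitute $x=\Gamma^{-1/2}\M{x}$, $y=\M{Q}^{1/2}\M{y}$ and $B=\M{Q}^{-1/2}\M{B}\Gamma^{1/2}$, and keep the names of the transformed functions and sets. All weighted norms become Euclidean. The function $F$ is $L$-smooth with $L=2(1-\gamma)<2$, and $\|B\|\le1$ by Proposition \ref{P1}.

In Appendices \ref{AppL1}--\ref{AppT2} we treat the more general Lagrangian $\mathcal L(x,y)=F(x)+G(x)+\langle y,Bx\rangle-h^*(y)$, where $h$ is proper, closed and convex. Its saddle value is $J^*$, and the second component of $\mathcal T$ becomes $\partial h^*(y)-Bx$. Problem \eqref{Problem} is the case $h^*=0$. With $\phi^k=\nabla F(x^k)$, the iteration is
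\begin{gather*}
\bar x^k=\prox_G(x^{k-1}-\phi^{k-1}-B\tr y^{k-1}),\qquad y^k=\prox_{h^*}(y^{k-1}+B\bar x^k),\\
x^k=\begin{cases}\prox_G(x^{k-1}-\phi^{k-1}-B\tr y^k)&\text{(DISA)},\\ \bar x^k-B\tr(y^k-y^{k-1})&\text{(exact V-DISA)}.\end{cases}
\end{gather*}
We handle both variants. We use the standard facts that proximal mappings are firmly nonexpansive and that $\nabla F$ is $1/L$-cocoercive \cite{BC}. The latter implies that $I-\nabla F$ is nonexpansive and that
\begin{equation}\label{Coco}
\langle\nabla F(x)-\nabla F(x'),\,x-x'+a\rangle\ge-\tfrac L4\|a\|^2\quad\text{for all }x,x',a.
\end{equation}

\emph{One-step inequalities.} For $k\ge1$, set
$$a^k=\bar x^k-x^{k-1},\quad b^k=x^k-x^{k-1},\quad c^k=a^k-b^k,\quad e^k=y^k-y^{k-1},\quad s^k=Bc^k-e^k,$$
so that $r_k^2=\|a^k\|^2+\|e^k\|^2$. The proximal steps give
$$\bar u^k:=-a^k-\phi^{k-1}-B\tr y^{k-1}\in\partial G(\bar x^k),\qquad z^k:=B\bar x^k-e^k=Bx^k+s^k\in\partial h^*(y^k).$$
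Let $u^k=-b^k-\phi^{k-1}-B\tr y^k$. For DISA, $u^k\in\partial G(x^k)$. For V-DISA, $c^k=B\tr e^k$ and $u^k=\bar u^k$. In both cases,
\begin{equation}\label{Both}
\|c^k\|^2\le\langle c^k,B\tr e^k\rangle,\qquad G(\bar x^k)-G(x)\le\langle\bar u^k,c^k\rangle+\langle u^k,x^k-x\rangle.
\end{equation}
Expanding $\|s^k\|^2$ and using the first inequality gives $\|c^k\|^2+\|s^k\|^2\le\|e^k\|^2$. Since $z^{k+1}-z^k=Ba^{k+1}-s^k-e^{k+1}$, monotonicity of $\partial h^*$ gives $\|e^{k+1}\|\le\|a^{k+1}\|+\|s^k\|$. Thus
\begin{equation}\label{Small}
\|c^k\|,\ \|s^k\|\le\|e^k\|\le r_k,\qquad r_{k+1}^2\le3\big(\|a^{k+1}\|^2+\|s^k\|^2\big).
\end{equation}

The second inequality in \eqref{Both} can be rewritten as
$$G(\bar x^k)-G(x)+\langle\phi^{k-1}+B\tr y^k,\bar x^k-x\rangle\le\langle B\tr e^k-a^k,c^k\rangle-\langle b^k,x^k-x\rangle.$$
Twice its right side equals $\|x^{k-1}-x\|^2-\|x^k-x\|^2-\|a^k\|^2+2\langle e^k,Bc^k\rangle-\|c^k\|^2$. The last two terms add up to at most $\|e^k\|^2-\|s^k\|^2$. This proves the first inequality below, and the second follows from $z^k\in\partial h^*(y^k)$. For all $x\in\operatorname{dom}G$ and $y\in\operatorname{dom}h^*$,
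\begin{align}
2\big[G(\bar x^k)-G(x)+\langle\phi^{k-1}+B\tr y^k,\bar x^k-x\rangle\big]
&\le\|x^{k-1}-x\|^2-\|x^k-x\|^2+\|e^k\|^2-\|a^k\|^2-\|s^k\|^2,\label{PI}\\
2\big[h^*(y^k)-h^*(y)-\langle B\bar x^k,y^k-y\rangle\big]
&\le\|y^{k-1}-y\|^2-\|y^k-y\|^2-\|e^k\|^2.\label{DI}
\end{align}

\emph{Fej\'er monotonicity.} Add \eqref{PI} and \eqref{DI} at any saddle point $w=(x,y)$. By the KKT conditions and \eqref{Coco}, the left side is at least $2\langle\phi^{k-1}-\nabla F(x),\bar x^k-x\rangle\ge-\frac L2\|a^k\|^2$. Therefore
\begin{equation}\label{Fejer}
\|w^k-w\|^2+\gamma\|a^k\|^2+\|s^k\|^2\le\|w^{k-1}-w\|^2\qquad(w\in\mathcal M^*).
\end{equation}
In particular, $\|w^k-w^*\|\le D$ and $\|e^1\|\le2D$. Summing \eqref{Fejer} and using \eqref{Small} yields $\sum_kr_k^2\le4D^2+3D^2/\gamma\le7D^2/\gamma$.

\emph{The bound $r_K\le3r_k$ for DISA.} Let $t^k=u^k+\phi^k+B\tr y^k=\phi^k-\phi^{k-1}-b^k$, so that $\|t^k\|\le\|b^k\|$. Add \eqref{PI} and \eqref{DI} at step $k+1$ with $(x,y)=w^k$. Using $u^k\in\partial G(x^k)$ and $z^k\in\partial h^*(y^k)$ on the left gives
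$$2\langle t^k,a^{k+1}\rangle+2\langle s^k,e^{k+1}\rangle\le-\|a^{k+1}\|^2-\|e^{k+1}\|^2-\|b^{k+1}\|^2-\|s^{k+1}\|^2.$$
Completing the squares shows that $\mu_k:=\|b^k\|^2+\|s^k\|^2$ is nonincreasing. Since $\bar u^{k+1}-u^k=-a^{k+1}-t^k$, monotonicity of $\partial G$ gives $\|a^{k+1}\|\le\|t^k\|\le\|b^k\|$. By \eqref{Small}, we get $r_{k+1}^2\le3\mu_k$ and $\mu_k\le3r_k^2$. Hence $r_K^2\le3\mu_{K-1}\le3\mu_k\le9r_k^2$ for $k<K$.

\emph{The bound $r_K\le3r_k$ for V-DISA.} Let $\Delta$ denote the difference between two runs of step $k$ from arbitrary inputs. Firm nonexpansiveness of $\prox_G$ and nonexpansiveness of $I-\nabla F$ give
$$\|\Delta\bar x^k\|^2+2\langle B\Delta\bar x^k,\Delta y^{k-1}\rangle\le2\langle\Delta\bar x^k,\Delta(x^{k-1}-\phi^{k-1})\rangle-\|\Delta\bar x^k\|^2\le\|\Delta x^{k-1}\|^2.$$
Monotonicity of $\partial h^*$ gives $\|\Delta e^k\|^2+\|\Delta y^k\|^2\le\|\Delta y^{k-1}\|^2+2\langle B\Delta\bar x^k,\Delta y^k\rangle$. Also, $\|\Delta x^k\|^2\le\|\Delta\bar x^k\|^2-2\langle B\Delta\bar x^k,\Delta e^k\rangle+\|\Delta e^k\|^2$. The sum of these three inequalities is
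\begin{equation}\label{NE}
\|\Delta w^k\|^2\le\|\Delta w^{k-1}\|^2.
\end{equation}
So $\|w^k-w^{k-1}\|$ is nonincreasing. Because $\|c^k\|\le\|e^k\|$, each of $r_k$ and $\|w^k-w^{k-1}\|$ is at most $\sqrt3$ times the other. The claim follows.\hfill$\blacksquare$

\section{Proof of Theorem \ref{T1}}\label{AppT1}
By Lemma \ref{L1}, $Kr_K^2\le63D^2/\gamma$ and $Kr_K^2\le18\sum_{k>K/2}r_k^2\to0$. The vector
$$\xi^k=\big(\nabla F(\bar x^k)-\phi^{k-1}-a^k+B\tr e^k,\ -e^k\big)$$
belongs to $\mathcal T(v^k)$, and $\|\xi^k\|^2\le(\|a^k\|+\|e^k\|)^2+\|e^k\|^2\le3r_k^2$. The graph of $\mathcal T$ is closed and $\|v^k-w^k\|\le r_k\to0$. Hence every cluster point of the bounded sequence $\{w^k\}$ is a saddle point, and \eqref{Fejer} gives convergence.

Since $x^*=\prox_G(x^*-\nabla F(x^*)-B\tr y^*)$, we have $\|\bar x^k-x^*\|\le\|x^{k-1}-x^*\|+\|y^{k-1}-y^*\|\le\sqrt2D$. Thus
\begin{equation}\label{Ball}
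\|v^k-w^*\|\le2D.
\end{equation}
Finally, let $h^*=0$. For any $w=(x,y)$ and $\xi\in\mathcal T(w)$, the subgradient inequalities at $x^*$ and at $x$ give
\begin{equation}\label{Obj}
0\le\Phi(x)-J^*+\langle y^*,Bx\rangle\le\langle\xi,w-w^*\rangle.
\end{equation}
Taking $w=v^K$ and using $B\bar x^K=e^K$ completes the proof of \eqref{Measures}.\hfill$\blacksquare$

\section{Proof of Lemma \ref{L2}}\label{AppL2}
Note that $T\le N\le T^2\le4N$ and $5N\le K\le9N$. Define
$$E_i(t)=\|w^{t+i}-w^t\|^2,\qquad \Xi=\max_{1\le i\le T}\sum_{t=2N+1}^{3N}E_i(t).$$
We first bound $\Xi$ by the primal motion $\Omega$, and then bound $r_K$ by $\Xi$.

\emph{Step 1: the primal motion controls the dual motion.} Let $\ell_k=\mathcal L(\bar x^k,y^k)$. Convexity, the descent lemma and $L<2$ give $F(\bar x^k)-F(x)\le\langle\phi^{k-1},\bar x^k-x\rangle+\|a^k\|^2$. So \eqref{PI} and \eqref{DI} imply
\begin{align}
2[\ell_k-\mathcal L(x,y^k)]&\le\|x^{k-1}-x\|^2-\|x^k-x\|^2+r_k^2,\label{PL}\\
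2[\mathcal L(\bar x^j,y)-\ell_j]&\le\|y^{j-1}-y\|^2-\|y^j-y\|^2.\label{DL}
\end{align}
Take $(x,y)=w^*$ and use $\mathcal L(x^*,y^k)\le J^*\le\mathcal L(\bar x^j,y^*)$ together with Lemma \ref{L1}. For every finite interval $\mathcal I$ of positive integers, this gives
\begin{equation}\label{Block}
\Big|\sum_{k\in\mathcal I}(\ell_k-J^*)\Big|\le4D^2/\gamma.
\end{equation}
Next, add \eqref{PL} with $x=\bar x^j$ to \eqref{DL} with $y=y^k$. The mixed values cancel, leaving
$$\|y^j-y^k\|^2-\|y^{j-1}-y^k\|^2\le\|x^{k-1}-\bar x^j\|^2-\|x^k-\bar x^j\|^2+r_k^2+2(\ell_j-\ell_k).$$
Fix integers $1\le i\le T$ and $N<\sigma\le2N$. Sum over $\sigma<k\le\sigma+2N$ and $k<j\le k+i$; all indices are at most $4N+T\le K$. The left side telescopes in $j$, and the first two terms on the right telescope in $k$. We obtain
\begin{equation}\label{Sum}
\sum_{k=\sigma+1}^{\sigma+2N}\|y^{k+i}-y^k\|^2\le\sum_{j=\sigma+2}^{\sigma+2N+i}\|x^{\max\{\sigma,j-i-1\}}-\bar x^j\|^2+iP+2\sum_{l=1}^i\sum_{j=1}^l(\ell_{\sigma+2N+j}-\ell_{\sigma+j}).
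\end{equation}
Since $\|\bar x^j-x^j\|\le r_j$, the first sum on the right is at most $2P+2\Omega+2\sum_{l=2}^i\|x^{\sigma+l}-x^\sigma\|^2$.

Now average \eqref{Sum} over the $N$ values of $\sigma$. The first sum on the right contributes at most $2P+4\Omega$, because $i\le N$. By \eqref{Block}, the double sum contributes at most $2T^2\cdot8D^2/(\gamma N)\le64D^2/\gamma$. The range of $k$ on the left always contains $2N+1,\dots,3N$. Adding the primal part of $E_i$ gives
\begin{equation}\label{Xi}
\Xi\le5\Omega+3TP+64D^2/\gamma.
\end{equation}

\emph{Step 2: the motion over a window controls the residual.} Fix $2N<t\le3N$ and let $\mathcal I=\{t+1,\dots,t+T\}$. Add \eqref{PI} and \eqref{DI} at step $k$ with $(x,y)=v^j$, sum over $j,k\in\mathcal I$, and divide by $T$. The values of $G$ and $h^*$ cancel. So do the bilinear terms $\langle y^j,B\bar x^k\rangle-\langle y^k,B\bar x^j\rangle$, by antisymmetry. By \eqref{Coco}, what remains on the left is
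$$\frac1T\sum_{j,k\in\mathcal I}\langle\phi^{k-1}-\phi^{j-1},\bar x^k-\bar x^j\rangle\ge-\frac L{4T}\sum_{j,k\in\mathcal I}\|a^k-a^j\|^2\ge-\frac L2\sum_{k\in\mathcal I}\|a^k\|^2.$$
Since $v^j=w^j+(c^j,0)$, it follows that
\begin{align*}
\sum_{k\in\mathcal I}\big(\gamma\|a^k\|^2+\|s^k\|^2\big)&\le\frac1T\sum_{j\in\mathcal I}\big(\|w^t-v^j\|^2-\|w^{t+T}-v^j\|^2\big)\\
&=\frac{E_T(t)}T+\frac1T\sum_{i=1}^{T-1}\big[E_i(t)-E_i(t+T-i)\big]+\frac2T\sum_{j\in\mathcal I}\langle x^{t+T}-x^t,c^j\rangle.
\end{align*}
By \eqref{Small}, the left side is at least $\frac\gamma3\big(\sum_{k\in\mathcal I}r_k^2-r_{t+1}^2\big)$. By Young's inequality, the last term on the right is at most $\frac\gamma6\sum_{k\in\mathcal I}r_k^2+\frac6{\gamma T}E_T(t)$. Using $r_k\ge r_K/3$, we conclude that
$$\frac{\gamma T}{54}r_K^2\le r_{t+1}^2+\frac7{\gamma T}E_T(t)+\frac1T\sum_{i=1}^{T-1}\big[E_i(t)-E_i(t+T-i)\big].$$
Multiply by $t-2N$ and sum over $2N<t\le3N$. In the weighted sum of the brackets, the coefficient of $E_i(t)$ is at most $T-i$ for $t\le3N$ and is nonpositive for $t>3N$. Hence
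$$\frac{\gamma TN^2}{108}r_K^2\le NP+\Big(\frac{7N}{\gamma T}+T\Big)\Xi.$$
Dividing by $T$ and using $N\le T^2$ gives $\gamma N^2r_K^2/108\le TP+8\Xi/\gamma$. Together with \eqref{Xi} and $K\le9N$, this proves the lemma.\hfill$\blacksquare$

\section{Proof of Theorem \ref{T2}}\label{AppT2}
Let $\pi^t$ be the projection of $x^t$ onto $\mathcal X^*$, and let $\lambda_t=\|x^t-\pi^t\|$. We bound $\Omega$ in two ways. First, $\|x^{t+i}-x^t\|\le\lambda_t+\lambda_{t+i}+\delta$. Second, $(\pi^t,y^*)$ is a saddle point, so \eqref{Fejer} gives
$$\|x^{t+i}-\pi^t\|^2\le\lambda_t^2+\|y^t-y^*\|^2-\|y^{t+i}-y^*\|^2.$$
When summed over $t$, the dual terms telescope to at most $iD^2$. Thus $\sum_t\|x^{t+i}-x^t\|^2\le4\sum_t\lambda_t^2+2iD^2$. The two estimates yield
$$\Omega\le6\sum_{t=N+1}^K\lambda_t^2+\min\{3K\delta^2,\ 4TD^2\}.$$
By \eqref{Ball}, the error bound applies at $v^t$, so $\lambda_t\le\kappa(\sqrt3r_t)^\theta+r_t$. Moreover, $r_t\le3r_N$ for $t>N$, and hence $P\le9Kr_N^2$. Lemma \ref{L2} now gives a constant $C_0=C_0(\gamma)$ such that, for $K\ge5$,
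\begin{equation}\label{Rec}
r_K\le C_0\big(\kappa K^{-1/2}r_N^\theta+K^{-1/4}r_N+\Theta_K\big).
\end{equation}

Put $\Lambda=9^{1/(1-\theta)}$. Then $\Theta_N\le\Lambda\Theta_K$ and $\kappa K^{-1/2}\le\Theta_K^{1-\theta}$. Choose $K_0\ge5$ with $C_0\Lambda K_0^{-1/4}\le1/2$. Since $\theta<1$, we can then choose $C\ge8\sqrt{K_0/\gamma}$ with $C_0((C\Lambda)^\theta+1)\le C/2$.

We prove $r_K\le C\Theta_K$ by induction. For $K\le K_0$, Theorem \ref{T1} gives $r_K\le CD/K\le C\Theta_K$. For $K>K_0$, the induction hypothesis and \eqref{Rec} give
$$r_K\le C_0\big((C\Lambda)^\theta+C\Lambda K^{-1/4}+1\big)\Theta_K\le C\Theta_K.$$
This completes the induction.\hfill$\blacksquare$

\section{Proofs of Proposition \ref{P2} and Corollary \ref{C1}}\label{AppP2}
We return to the original variables and let $c$ denote constants that may change from line to line. Take $\M{w}$ as in \eqref{EB} and put $\epsilon=\mathcal R(\M{w})$. Fix an agent $j$, and let $\M{x}'\in\ker\M{B}$ have components $\m{x}'_{1,i}=\m{x}_{1,j}$ and $\m{x}'_{2,i}=U_i\m{x}_{1,j}$. The linear map $\M{x}\mapsto\M{x}-\M{x}'$ vanishes on $\ker\M{B}$. Therefore $\|\M{x}-\M{x}'\|\le c\|\M{B}\M{x}\|_{\M{Q}^{-1}}\le c\epsilon$.

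\emph{Strong convexity.} Let $\m{x}^*$ be the solution of \eqref{Problem}. Monotonicity of $\partial G$ and cocoercivity give
$$\sum_iL_i^{-1}\|\nabla f_i(\m{x}_{1,i})-\nabla f_i(\m{x}^*)\|^2\le\epsilon\|\M{w}-\M{w}^*\|_{\M{H}}\le2D\epsilon.$$
It follows that $\|\sum_i(\nabla f_i(\m{x}_{1,j})-\nabla f_i(\m{x}^*))\|\le c(\sqrt{D\epsilon}+\epsilon)$. Strong convexity of the sum then gives $\|\M{x}-\M{x}^*\|_{\Gamma^{-1}}\le c(\sqrt{D\epsilon}+\epsilon)$. This is at most $c\sqrt{D\epsilon}$ if $\epsilon\le D$. If $\epsilon>D$, use $\|\M{x}-\M{x}^*\|_{\Gamma^{-1}}\le2D\le2\sqrt{D\epsilon}$. This proves Proposition \ref{P2}(1).

Here $\delta=0$, so Theorem \ref{T2} gives $r_K\le cD/K$ with $c$ independent of the starting point and of $\M{w}^*$. Apply this to the sequence started at $\M{w}^{k_0}$, with $\M{w}^*=\lim_k\M{w}^k$. As $k_0$ grows, $D$ can be taken arbitrarily small, so $Kr_K\to0$. The distance estimate follows from \eqref{EB}. This proves Corollary \ref{C1}(1).

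\emph{Growth.} By \eqref{Obj}, $\Phi(\M{x})-J^*\le c\epsilon$. The real-valued convex function $\Phi$ is Lipschitz on bounded sets, so
\begin{equation}\label{Jloc}
J(\m{x}_{1,j})-J^*=\Phi(\M{x}')-J^*\le c\epsilon.
\end{equation}
Growth gives $\dist_{\Gamma^{-1}}(\M{x},\mathcal X^*)\le c(\epsilon^{1/q}+\epsilon)$. This distance is also at most $2D$, and Proposition \ref{P2}(2) follows. Theorem \ref{T2}, together with \eqref{Jloc} at $\M{v}^K$, gives Corollary \ref{C1}(2).\hfill$\blacksquare$

\section{Proof of Theorem \ref{T3}}\label{AppT3}
All agents receive the same function $g$ and the same starting point. Then $\m{y}_1^k=0$ and all agents perform the same computation. Write $\m{x}_{1,i}=u$, $\m{x}_{2,i}=(z_1,z_2,z_3)$, $\m{y}_{2,i}=(y_1,y_2,y_3)$ and $S_i=\m{diag}\{s,2,2\}$. We first solve a linear recursion, and then choose $g$ so that DISA follows it for $K$ steps.

\emph{A linear recursion.} For $\omega\in(0,1]$ and $\nu\ge0$, replace $\prox_g$ by the projection onto the line $\mathcal Z=\{(z,\omega z,\nu):z\in\mathbb R\}$. Start with $\m{x}_{2,i}^0\in\mathcal Z$ and $\M{y}^0=0$. The third coordinates decouple, with $z_3^k=\bar z_3^k=\nu$ and $y_3^k=-k\nu/2$.

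The vector $\chi=(u,z_1,z_2)$ stays in the plane $\{z_2=\omega z_1\}$. Define a linear map from this plane to $\mathbb R^2$ by $A\chi=((u-z_1)/\sqrt s,\,-z_2/\sqrt2)$, with adjoint $A^*$. With $\eta=(\sqrt s\,y_1,\sqrt2\,y_2)$, the recursion is
$$\bar\chi^k=\chi^{k-1}-A^*\eta^{k-1},\qquad\eta^k=\eta^{k-1}+A\bar\chi^k,\qquad\chi^k=\chi^{k-1}-A^*\eta^k.$$
The smallest singular value $\sigma(\omega)$ of $A$ is continuous in $\omega$ and lies between $c\omega$ and $\omega/2$, where $c>0$ depends only on $s$. For the upper bound, test with $(1,1,\omega)$. For the lower bound, use $|z_2|=\omega|z_1|\le\sqrt2\|A\chi\|$ and $|u-z_1|\le\sqrt s\|A\chi\|$.

Let $\varphi=\pi\lceil\sqrt K\rceil/K$. For large $K$, choose $\omega$ with $\sigma(\omega)=\sin\varphi$. Then $\omega$ is of exact order $K^{-1/2}$. Let $\hat\chi,\hat\eta$ be corresponding unit singular vectors, and start from $\chi^0=a\hat\chi$ with $0\le a\le1$. By induction, for $k\ge1$,
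$$\chi^k=a\cos^k\!\varphi\,\cos(k\varphi)\,\hat\chi,\qquad
\bar\chi^k=a\cos^{k-2}\!\varphi\,\cos(k\varphi)\,\hat\chi,\qquad
\eta^k=a\cos^{k-1}\!\varphi\,\sin(k\varphi)\,\hat\eta.$$
Since $|\cos K\varphi|=1$ and $\cos^K\varphi\to e^{-\pi^2/2}$,
\begin{equation}\label{Low}
\|\M{B}\bar{\M{x}}^K\|_{\M{Q}^{-1}}=\sqrt m\,\big(\|A\bar\chi^K\|^2+\nu^2/2\big)^{1/2}\ge c\,(aK^{-1/2}+\nu).
\end{equation}

The vectors $\chi^k,\bar\chi^k,\eta^k$ have norm at most $a$. So in the first $K$ steps, each output $\zeta$ of the projection lies in $\mathcal Z_a=\mathcal Z\cap\{|z_1|\le a\}$. The input minus the output is the component of some $\m{y}_{2,i}^j$ orthogonal to $\mathcal Z$, and therefore has the form
\begin{equation}\label{Normal}
\psi=(-\omega t,\ t,\ -j\nu/2),\qquad |t|\sqrt{1+\omega^2}\le a,\quad0\le j\le K.
\end{equation}
If $\psi\in\partial g(\zeta)$ for all such $\psi$ and $\zeta$, then DISA produces the same first $K$ iterates. Recall that at a point of a closed convex set $\mathcal C$, the subdifferential of $2\dist(\cdot,\mathcal C)$ consists of the normal vectors of length at most $2$.

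\emph{Instance 1.} Take $\nu=0$, $a=\omega^{1/(q-1)}$ and $g=2\dist(\cdot,\mathcal Z_a)$. The vectors \eqref{Normal} are orthogonal to $\mathcal Z$ and have length at most one, so they are subgradients. The point $\M{w}^*=0$ is a saddle point, and $\|\M{w}^0\|_{\M{H}}\le\sqrt m$. Considering $|u|\le2a$ and $|u|>2a$ separately, we find
$$J(u)\ge\max\{\omega|u|,\ 2(|u|-a)\}\ge\min\{2^{1-q}|u|^q,\ |u|\}.$$
Thus the solution is unique and $J$ has growth of order $q$, uniformly in $K$. Proposition \ref{P2}(2) gives \eqref{EB} with $\theta=1/q$ and $\kappa$ independent of $K$. The right side of \eqref{Low} is of order $K^{-q/(2q-2)}=K^{-1/(2-2\theta)}$.

\emph{Instance 2.} Take $\nu=1/K$ and $a=\min\{\delta_0/(2\sqrt{2m}),\sqrt{\nu/(2\omega)}\}$. Then $a$ is of order $\min\{\delta_0,K^{-1/4}\}$, and $a\le1$ for large $K$. Define
$$\mathcal C=\{z:\ |z_1|\le a,\ \ 2a|z_2-\omega z_1|+z_3\le\nu\},\qquad g(z)=-z_3+2\dist(z,\mathcal C).$$
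We have $\mathcal Z_a\subset\mathcal C$. The vector $\psi+(0,0,1)$ equals $(-\omega t,t,\lambda)$ with $\lambda\in[1/2,1]$. Its length is at most $2$, and $|t|\le2a\lambda$. For $z\in\mathcal C$ and $\zeta\in\mathcal Z_a$,
$$\langle(-\omega t,t,\lambda),z-\zeta\rangle=t(z_2-\omega z_1)+\lambda(z_3-\nu)\le0.$$
Hence $\psi\in\partial g(\zeta)$.

Because $2a^2\omega\le\nu$, the point $(u,0,0)$ lies in $\mathcal C$ for $|u|\le a$. It follows that $J(u)=2m\max\{|u|-a,0\}$. So $J$ has growth of order $1$, uniformly in $K$ and $\delta_0$, and $\delta=2a\sqrt{2m}\le\delta_0$. A saddle point is given by $\M{x}^*=0$, $\m{y}_1^*=0$ and $\m{y}_{2,i}^*=(0,0,-1)$, and
$$\|\M{w}^0-\M{w}^*\|_{\M{H}}^2=m(a^2+\nu^2+2)\le4m.$$
Proposition \ref{P2}(2) gives \eqref{EB} with $\theta=1$ and a uniform $\kappa$. Enlarging $\kappa$ to at least $2D$ makes it valid for every smaller exponent. Inequality \eqref{Low} is the required lower bound.

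If $\delta_0=0$, then $a=0$ and $u^k=0$ for $k\le K$. Taking $f_i(u)=u^2/2$ then changes neither these iterates nor the saddle point, and it preserves the growth bound.\hfill$\blacksquare$

\section{Proof of Theorem \ref{T4}}\label{AppT4}
We use the normalized variables. Compared with an exact step from the same point, the error at step $k$ changes $\bar x^k$ and $y^k$ by at most $\varepsilon_k$ each, and $x^k$ by at most $2\varepsilon_k$. It thus changes $w^k$ by at most $3\varepsilon_k$. By \eqref{Fejer}, $\|w^k-w^*\|\le D$ for all $k$.

Let $k_0=\lfloor K/2\rfloor$ and $\bar\varepsilon=\sum_{k=k_0+1}^K\varepsilon_k$. Let $\hat w^k$ be the exact V-DISA sequence with $\hat w^{k_0}=w^{k_0}$, and let $\hat r_k$ be its successive differences. By \eqref{NE}, $\|w^k-\hat w^k\|\le3\bar\varepsilon$ for $k_0\le k\le K$. The relation $c^k=B\tr e^k$ holds for both sequences, so
$$r_K\le\sqrt3\,\|w^K-w^{K-1}\|\le3\hat r_K+6\sqrt3\,\bar\varepsilon.$$
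Appendix \ref{AppT2} covers exact V-DISA and gives $\hat r_K\le C\Theta_{K-k_0}\le2^{1/(1-\theta)}C\Theta_K$. Finally, adding the normalized error to the first component of $\xi^K$ gives an element of $\mathcal T(v^K)$. Hence $\mathcal R(v^K)\le\sqrt3r_K+\varepsilon_K$.\hfill$\blacksquare$

\end{document}
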